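# Fake Targets as Traps: A Short Proof of Decoy Monotonicity against Greedy Attackers in Games on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender can mislead an attacker with hidden traps or with fake targets. Kulkarni, Cohen, Kamhoua and Fu studied both in finite, turn-based, deterministic games. Their central results concern an attacker who always reduces its perceived rank: fake targets protect every state that traps at the same locations protect, and the protected region grows with the set of decoys. We derive both from one identity. A set of fake targets protects exactly the same states as traps placed wherever those fake targets lower the rank. The proof is a few lines long and uses only basic facts about reachability games. Their criteria for sub- and supermodularity and their comparisons with fully randomizing attackers follow quickly. Two accompanying claims, numerical superadditivity and a $1-1/e$ greedy guarantee for mixed placements, are false as stated. We give counterexamples and prove corrected versions.

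*Keywords:* games on graphs, hypergames, deception, decoy placement

## 1. Introduction

Deception lets a defender protect states from which it would otherwise lose. In the model of Kulkarni, Cohen, Kamhoua and Fu [1], an attacker (P2) tries to reach a target in a game on a graph, and a defender (P1) places two kinds of decoys. A *trap* looks like an ordinary state, and a *fake target* looks like a target. Both stop the attack when entered.

Traps are easy to analyze because they leave the attacker's choices unchanged. A fake target changes those choices, so it might draw the attacker away from a decoy that would have caught it. This raises the question behind the placement theory of [1]: *can the defender ever lose a state by adding a fake target, or by turning a trap into one?* The main results of [1], Theorems 2 and 3, say that against a greedy (rank-reducing) attacker it cannot.

**Contributions.** First, we prove that against a greedy attacker, a set of fake targets is equivalent to traps on its *shadow*, the set of states whose rank it lowers (Theorem 1). The reason is that a greedy attacker who enters the shadow expects to finish sooner than it can force a visit to a real target. It therefore cannot be sure of avoiding the fake ones.

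Second, we deduce the comparison and placement theorems of [1].

| Statement in [1] | Proved here in |
|---|---|
| Theorem 2: fake targets dominate traps against greedy attackers | Corollary 1, which also covers mixed placements |
| Theorems 3 and 4: monotonicity, superadditivity of regions, and conditions for sub- and supermodularity | Theorem 2 |
| Theorems 6 and 7: comparisons for fully randomizing attackers | Theorem 3 |

Finally, we correct two claims. The superadditivity in [1, Theorems 3(a) and 4(a)] holds as an inclusion of regions, but fails as an inequality between their sizes. Also, under the sufficient conditions of [1], the greedy placement algorithm has ratio $1-1/e$ when one kind of decoy is placed, but worst-case ratio exactly $1/2$ when both are.

**Related Work.** The model and the statements in the table are due to [1], which builds on Bennett's hypergames [2]. The case of traps alone was treated by Kulkarni, Fu, Luo, Kamhoua and Leslie [3]. The counting steps in Theorem 2(b) and (c) follow [1, 3]. Ranks and determinacy are classical [4], as are the approximation arguments we use [5, 6, 7].

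The only earlier proofs we know for fake targets are those of [1]. They obtain dominance by induction on the attractor levels of two hypergames, with a case for each player. They obtain monotonicity separately, from a composition result whose proof treats the hypergames of different placements as having the same graph. Section 5.1 shows that the induction statement can fail and that the graphs can differ. Our proof needs neither step. It follows a single attacker strategy and shows that this strategy serves in both games. We have not seen the resulting identity elsewhere.

Sections 2 and 3 set up the model, Section 4 contains the proofs, Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Preliminaries

**Definition 1 (Reachability Game).** A game has a finite state set $S=S_1\sqcup S_2$ and a set $F\subseteq S$ of targets, which are sinks. At a state of $S_i$, player $i$ chooses from a finite nonempty set of actions, and the action determines the next state. P2 aims to visit $F$.

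Strategies are memoryless, and they are deterministic until Section 4.3. For a P2 strategy $\sigma$, let $R(s,\sigma)$ be the set of states on paths from $s$ in which P2 follows $\sigma$ and P1 moves arbitrarily.

**Fact 1 (Memoryless determinacy [4, Chapter 2]).** In a finite turn-based game, let $s$ be a state and $B$ a set of states. Either P1 has a strategy that forces a visit to $B$ from $s$, or P2 has a strategy $\sigma$ with $R(s,\sigma)\cap B=\emptyset$.

For $Y\subseteq S\setminus F$, the *rank* $r_Y(t)$ is the least $k$ such that P2 can force a visit to $F\cup Y$ from $t$ within $k$ steps. It is $\infty$ if there is no such $k$. Put
$$r=r_\emptyset,\qquad W=\{t: r(t)<\infty\},\qquad U=W\setminus F.$$
A larger goal set is no harder to reach, and from any state of $U$ player P2 can go on to force $F$. Hence
$$Y'\subseteq Y\ \Longrightarrow\ r_Y\le r_{Y'}\le r, \tag{1}$$
$$Y\subseteq U\ \Longrightarrow\ \{t:r_Y(t)<\infty\}=W. \tag{2}$$

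Suppose $0<r_Y(t)<\infty$. By the definition of rank, every action at $t$ lowers $r_Y$ if $t\in S_1$, and some action does if $t\in S_2$.

**Definition 2 (Greedy Strategy).** A P2 strategy is *$Y$-greedy* if it lowers $r_Y$ at every P2 state $t$ with $0<r_Y(t)<\infty$.

From a state $t$ of finite rank, a $Y$-greedy strategy therefore forces a visit to $F\cup Y$ within $r_Y(t)$ steps.

## 3. Problem Formulation

P1 places traps on $X\subseteq S\setminus F$ and fake targets on $Y\subseteq S\setminus F$.

**Assumption 1 (Information Structure).** P2 suspects no decoys and believes that its targets are $F\cup Y$. P1 knows both the placement and P2's belief.

**Definition 3 (Deceptive Sure Winning Region).** $\mathsf{DSWin}(X,Y)$ is the set of $s\in W$ from which P1 has a strategy that visits $X\cup Y$ against every $Y$-greedy strategy.

This is the region $\mathsf{DSWin}_1(X,Y)$ of [1, Definitions 7 and 8, Eq. (1)]. The stealth requirement there places no restriction on P1 in $W$, where P2 regards all of P1's actions as rational. Making the decoys sinks, as [1] does, has no effect on whether one is visited. The theorems of [1] take $X$ and $Y$ to be disjoint subsets of $U$. Section 4.1 needs neither restriction.

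Apply Fact 1 to the game with P2's non-greedy actions deleted. For $s\in W$, it gives
$$s\notin \mathsf{DSWin}(X,Y)\iff R(s,\sigma)\cap(X\cup Y)=\emptyset\ \text{ for some $Y$-greedy }\sigma. \tag{3}$$

**Problem 1.** Maximize $|\mathsf{DSWin}(X,Y)|$ over disjoint $X,Y\subseteq U$ with $|X|\le M$ and $|Y|\le N$.

**Example 1 (Running Example).** In the following game $F=\{s_0\}$. P1 owns $s_3$, and P2 owns the other states.

| State | $s_0$ | $s_1$ | $s_2$ | $s_3$ | $s_4$ | $s_5$ | $s_6$ |
|---|---|---|---|---|---|---|---|
| Successors | $s_0$ | $s_0$ | $s_0$ | $s_1,s_2$ | $s_1,s_2$ | $s_4$ | $s_3,s_5$ |
| $r$ | 0 | 1 | 1 | 2 | 2 | 3 | 3 |
| $r_{\{s_1\}}$ | 0 | 0 | 1 | 2 | 1 | 2 | 3 |

A trap at $s_1$ protects $\{s_1,s_3,s_6\}$. A fake target there protects $\{s_1,s_3,s_4,s_5,s_6\}$.

## 4. Main Results

Section 4.1 reduces fake targets to traps. Section 4.2 applies the reduction to Problem 1, and Section 4.3 treats randomizing attackers.

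### 4.1. Effect of Fake Targets on P2's Greedy Strategies

Define the *shadow* of $Y$ by
$$\mathsf{Sh}(Y)=\{t\in S: r_Y(t)<r(t)\}.$$
It contains $Y$, is disjoint from $F$, and grows with $Y$ by (1).

**Theorem 1.** For all $X,Y\subseteq S\setminus F$,
$$\mathsf{DSWin}(X,Y)=\mathsf{DSWin}(X\cup \mathsf{Sh}(Y),\emptyset).$$

*Proof.* Fix $s\in W$, and say that $\sigma$ *avoids* a set if $R(s,\sigma)$ is disjoint from it.

*A $Y$-greedy strategy $\sigma$ avoids $Y$ if and only if it avoids $\mathsf{Sh}(Y)$.* One direction holds because $Y\subseteq\mathsf{Sh}(Y)$. For the other, suppose $t\in R(s,\sigma)\cap\mathsf{Sh}(Y)$. From $t$, the strategy $\sigma$ forces $F\cup Y$ within $r_Y(t)<r(t)$ steps. No strategy forces $F$ that quickly, so some path from $t$ under $\sigma$ visits $Y$.

*For a strategy $\sigma$ that avoids $\mathsf{Sh}(Y)$, being $Y$-greedy and being $\emptyset$-greedy are interchangeable.* Indeed, $r_Y=r$ on $R(s,\sigma)$, and $\sigma$ never leaves this set, so the two conditions agree there. Its choices elsewhere can be reset to meet either condition without changing $R(s,\sigma)$.

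Thus some $Y$-greedy strategy avoids $X\cup Y$ if and only if some $\emptyset$-greedy strategy avoids $X\cup\mathsf{Sh}(Y)$. Now apply (3). ∎

**Corollary 1.** Let $X,Y,X',Y'\subseteq S\setminus F$ with $Y'\subseteq Y$ and $X'\subseteq X\cup Y$. Then
$$\mathsf{DSWin}(X',Y')\subseteq\mathsf{DSWin}(X,Y).$$
In particular, $\mathsf{DSWin}(Z,\emptyset)\subseteq\mathsf{DSWin}(\emptyset,Z)$ for every $Z\subseteq S\setminus F$.

*Proof.* We have $X'\cup\mathsf{Sh}(Y')\subseteq X\cup\mathsf{Sh}(Y)$. The map $\mathsf{DSWin}(\cdot,\emptyset)$ is monotone, because adding traps enlarges P1's goal and leaves P2's strategies unchanged. Apply Theorem 1. ∎

In Example 1, $\mathsf{Sh}(\{s_1\})=\{s_1,s_4,s_5\}$. Traps on these three states protect the same five states as the single fake target.

### 4.2. Consequences for Decoy Placement

A function $h$ on subsets of $U$ is *submodular* if the gain $h(Z\cup\{s\})-h(Z)$, for $s\notin Z$, never increases when an element $t\ne s$ is added to $Z$. It is *supermodular* if this gain never decreases.

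**Theorem 2.** Let $D$ be either of the maps $Z\mapsto\mathsf{DSWin}(\emptyset,Z)$ and $Z\mapsto\mathsf{DSWin}(Z,\emptyset)$ on subsets of $U$, and let $h(Z)=|D(Z)|$.

(a) The function $h$ is non-decreasing, and $D(Z)\cup D(Z')\subseteq D(Z\cup Z')$ for all $Z,Z'$.

(b) If $D(Z\cup\{s\})=D(Z)\cup D(\{s\})$ for all $Z$ and $s$, then $h$ is submodular.

(c) If $D(Z\cup\{s\})\cap D(Z\cup\{t\})=D(Z)$ for all $Z$ and all $s\ne t$, then $h$ is supermodular.

*Proof.* (a) The map $D$ is monotone by Corollary 1.

(b) The gain from $s$ is $|D(\{s\})\setminus D(Z)|$, which cannot increase as $Z$ grows.

(c) By (a) and inclusion–exclusion,
$$h(Z\cup\{s,t\})\ge|D(Z\cup\{s\})\cup D(Z\cup\{t\})|=h(Z\cup\{s\})+h(Z\cup\{t\})-h(Z).\qquad ∎$$

This completes the proof of Theorems 2–4 of [1], with superadditivity read as the inclusion in (a), as in [1, Corollary 2]. The rest of this subsection deals with the two claims that need correction.

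**Remark 1.** The proof of [1, Theorem 3(a)] also asserts that $h(Z)+h(\{s\})\le h(Z\cup\{s\})$ whenever $s\notin Z$. This holds only if $D(Z)=Z$ for all $Z$. To see why, note that $Z\subseteq D(Z)\subseteq U$ and $D(\emptyset)=\emptyset$. If every gain is at least $h(\{s\})\ge1$, then
$$|U|=h(U)\ge h(Z)+|U\setminus Z|,$$
which forces $D(Z)=Z$. Supermodularity gives the same lower bound on gains, so it also forces $D(Z)=Z$.

The *greedy placement* [1, Algorithm 2] chooses $N$ fake targets and then $M$ traps, one at a time. Each decoy goes on an unused state of $U$ with the largest gain, as long as an unused state remains.

**Proposition 1.**

(a) If only one kind of decoy is placed and its function $h$ is sub- or supermodular, greedy placement attains at least $1-1/e$ of the optimum of Problem 1.

(b) Suppose each of the two maps in Theorem 2 satisfies the hypothesis of part (b) or part (c) of that theorem. Then, for all $M$ and $N$, greedy placement attains at least $1/2$ of the optimum. A randomized polynomial-time algorithm attains at least $1-1/e$ of it in expectation.

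*Proof.* (a) By Remark 1, a supermodular $h$ satisfies $h(Z)=|Z|$, so $h$ is submodular in both cases. For a non-decreasing submodular function with $h(\emptyset)=0$, greedy selection under a cardinality bound has ratio at least $1-1/e$ [5].

(b) Both maps preserve unions, either by hypothesis or by Remark 1. Also $\mathsf{Sh}(Y)\subseteq U$ by (2). Theorem 1 therefore gives
$$\mathsf{DSWin}(X,Y)=\mathsf{DSWin}(X,\emptyset)\cup\mathsf{DSWin}(\mathsf{Sh}(Y),\emptyset)=\bigcup_{x\in X}\mathsf{DSWin}(\{x\},\emptyset)\ \cup\ \bigcup_{y\in Y}\mathsf{DSWin}(\emptyset,\{y\}).$$
So each decoy covers a fixed set, and we can argue as in [6].

Let $C$ be the set covered by greedy placement. If it ran out of unused states, then $C=U$ is optimal. Otherwise, match the decoys of an optimal placement to distinct greedy steps of the same kind. Each optimal decoy adds to $C$ at most the gain of its matched step. Indeed, either it was available at that step, when only a subset of $C$ was covered, or its state was already used, in which case its set lies in $C$ by Corollary 1. The greedy gains sum to $|C|$, so the optimum is at most $2|C|$.

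Finally, the objective is a non-decreasing submodular function on two copies of $U$, and the two budgets define a partition matroid. For such a function under a matroid constraint, [7] gives a randomized polynomial-time algorithm with expected ratio at least $1-1/e$. A state chosen in both copies can be kept as a fake target alone, which leaves the region unchanged. ∎

### 4.3. P1's Deceptive Almost-sure Winning Region

Call a randomized P2 strategy *$Y$-permissive* if, at each P2 state with $0<r_Y<\infty$, it gives positive probability to exactly those actions that keep $r_Y$ finite. This is the attacker of [1, Eq. (5) and Assumption 2]. Let $\mathsf{DASWin}(X,Y)$ be the set of $s\in W$ from which P1 has a possibly randomized strategy that visits $X\cup Y$ with probability one against every $Y$-permissive strategy.

**Theorem 3.** For $X,Y\subseteq U$ and $Z=X\cup Y$,
$$\mathsf{DASWin}(X,Y)=\mathsf{DASWin}(Z,\emptyset)\subseteq\mathsf{DSWin}(Z,\emptyset)\subseteq\mathsf{DSWin}(X,Y).$$

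*Proof.* By (2), being $Y$-permissive and being $\emptyset$-permissive impose the same conditions outside $Z$. Choices made inside $Z$ do not affect whether $Z$ is visited. This gives the equality.

Next let $s\in W\setminus\mathsf{DSWin}(Z,\emptyset)$. By (3), some $\emptyset$-greedy $\sigma$ forces $F$ from $s$ within $r(s)$ steps while avoiding $Z$. Fix a $\emptyset$-permissive strategy, and let $p\in(0,1]$ be a lower bound on its positive action probabilities. Whatever P1 does, this strategy agrees with $\sigma$ until $F$ is reached with probability at least $p^{r(s)}$. Targets are sinks, so $Z$ is then never visited. Hence $s\notin\mathsf{DASWin}(Z,\emptyset)$.

The last inclusion is Corollary 1. ∎

## 5. Examples

### 5.1. Attractor Levels and Superadditivity

Start the game of Example 1 at $s_6$. With a trap at $s_1$, P2 must move to $s_3$, and P1 reaches the trap in two steps. With a fake target at $s_1$, P2 may instead take the path $s_6s_5s_4s_1$, which has three steps. So $s_6$ lies in the second attractor level for the trap, but not for the fake target. The levelwise inclusion [1, Eq. (3)] thus fails at $n=2$, although the inclusion of the full regions holds.

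The move $s_6\to s_5$ is $\{s_1\}$-greedy but not $\{s_3\}$-greedy. Different fake targets therefore give different hypergame graphs, contrary to the proof of [1, Proposition 3].

For either kind of decoy, $D(\{s_3\})=\{s_3,s_6\}$ and $D(\{s_1,s_3\})=D(\{s_1\})$. Hence $h(\{s_1\})+h(\{s_3\})>h(\{s_1,s_3\})$, and numerical superadditivity fails.

### 5.2. Greedy Placement of Both Kinds of Decoys

Fix $k\ge1$. Let P2 own every state, let $F=\{z\}$, and take the moves
$$a\to z,\qquad b_j\to a\quad(0\le j\le k),\qquad v_i\to z,\quad u_i\to v_i,\quad u_i\to b_0\quad(1\le i\le k).$$
Each non-target state has exactly one move that lowers $r$, so the trap map preserves unions. Ranks here are graph distances, so $\mathsf{Sh}$ preserves unions. By Theorem 1, the fake-target map does too. Both maps thus satisfy the hypothesis of Theorem 2(b).

A decoy of either kind at $a$ covers $\{a,b_0,\dots,b_k\}$. A fake target at $b_0$ covers $\{b_0,u_1,\dots,u_k\}$. Every other single decoy covers at most two states.

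With $M=N=1$, greedy placement puts the fake target at $a$ and covers $k+4$ states in total. A trap at $a$ and a fake target at $b_0$ cover $2k+2$. The ratio $(k+4)/(2k+2)$ equals $5/8<1-1/e$ at $k=11$ and tends to $1/2$. The greedy bound in Proposition 1(b) is therefore sharp.

## 6. Conclusion

Against a greedy attacker in a finite turn-based deterministic game, fake targets protect the same states as traps on their shadow. Dominance over traps holds because a set lies in its shadow, and monotonicity holds because the shadow grows with the set. The argument depends on the attacker finishing within the number of steps it believes to be optimal. Whether a similar reduction exists for concurrent or stochastic games is left open.
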